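# A SHORT PROOF OF CYCLIC CAUSAL-STRUCTURE IDENTIFIABILITY FROM DISCRETE-TIME HAWKES COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When events are recorded only as counts per window, their order within a window no longer indicates which type excites which. Anonymous (2026) showed that, for exponential Hawkes processes, the count distribution of a single window nevertheless determines the whole directed graph, cycles and self-loops included. The graph is read from the behavior of the generating function along the negative coordinate axes. In this work, we give a simpler proof of that theorem, with the same hypotheses and all of its asymptotic criteria. One scalar adjoint equation turns the relevant derivative into a single integral in which the two directions of an edge enter through separate factors. The hardest case then follows by integrating this equation in two ways. The proof needs no special functions, convergence to equilibrium, or moment bounds on the history.

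## 1 INTRODUCTION

Multivariate Hawkes processes describe how events of one type trigger later events of another (Hawkes, 1971). Their nonzero excitation coefficients form a directed causal graph, and a basic question is whether this graph can be recovered after event times are aggregated into counts. Qiao et al. (2023) gave a positive answer for a discrete-time model with acyclic within-window effects. Anonymous (2026, Theorem 4) gave one for the aggregated continuous-time process with an arbitrary graph.

The latter result evaluates the log-generating function of the counts, and one of its first derivatives, at a large negative argument $q$. Most of its difficulty comes from target types with a self-loop. For such a target, the derivative can tend to zero whether or not the tested edge is present, so two rates of decay must be separated. The original proof, the only one we know of, locates the equilibrium of a nonlinear ODE with the Lambert function. It then rescales time, proves convergence away from the boundary, and carries these estimates through a coupled sensitivity system.

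We work instead with the adjoint of the sensitivity equation. It is a scalar linear ODE with constant positive forcing. Its solution is strictly positive, so we may divide by it, and crude bounds on the nonlinear ODE then suffice.

The simplification has three parts.

1. We express the derivative as one integral that covers every edge configuration and separates the tested edge from its reverse.
2. We obtain the critical rate $1/\log|q|$ from two integrations and the Cauchy–Schwarz inequality.
3. We continue the generating function inside a region where the Laplace transform of the history is automatically holomorphic.

## 2 PRELIMINARIES

**Definition 1 (Exponential Hawkes Process).** Let $V=\{1,\dots,d\}$. The counting processes $(N_j)_{j\in V}$ start with no history at time zero and have intensities

$$\lambda_j(t)=\mu_j+\sum_{i\in V}\alpha_{ij}\int_{(0,t)}e^{-\beta(t-s)}\,\mathrm dN_i(s).\tag{1}$$

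We write $A=(\alpha_{ij})$. The causal graph contains $i\to j$ exactly when $\alpha_{ij}>0$.

**Assumption 1 (Model Specification).** The observed types follow Equation (1), with no hidden types and with finite parameters $\mu_j>0$, $\beta>0$ and $\alpha_{ij}\ge0$. No stability condition is imposed.

**Definition 2 (Window Generating Function and Witnesses).** Fix $k\ge1$ and $\Delta>0$, and put $t_0=(k-1)\Delta$. Let $Y_j$ count the type-$j$ events in $(t_0,t_0+\Delta]$. For $\boldsymbol z\in[0,1]^d$, set $G(\boldsymbol z)=\mathbb E\prod_jz_j^{Y_j}$ and $\ell_k=\log G$. For $b\in V$, $a\ne b$ and $0\le q<1$, the witnesses of Anonymous (2026) are

$$L_b(q)=\ell_k(q\boldsymbol e_b),\qquad H_{a|b}(q)=\partial_{z_a}\ell_k(\boldsymbol z)\big|_{\boldsymbol z=q\boldsymbol e_b},\tag{2}$$

where $\boldsymbol e_b$ is the $b$th coordinate vector.

Beyond elementary analysis, we use two classical tools.

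**Branching construction** (Hawkes & Oakes, 1974). The process can be generated as follows. Type-$j$ immigrants arrive at Poisson rate $\mu_j$. Each type-$i$ event at time $t$ independently has type-$j$ children at Poisson rate $\alpha_{ij}e^{-\beta(s-t)}$ for $s>t$.

This construction is valid on $[0,T]$ for every $A$. With $\bar\alpha=\max_i\sum_j\alpha_{ij}$, generation $n$ has mean size at most $T(\sum_j\mu_j)(\bar\alpha T)^n/n!$, so the population is finite. Adding the rates gives (1), and the intensity determines the law (Jacod, 1975).

We combine the construction with the probability generating functional (PGFL) of a Poisson process of integrable rate $\nu$. For measurable $\varphi$ with values in $[0,1]$, it reads $\mathbb E\prod_n\varphi(t_n)=\exp\int\nu(\varphi-1)$.

**Holomorphic dependence** (Coddington & Levinson, 1955, Chapter 1). Let $\Phi:\mathbb C^d\times\mathbb C^d\to\mathbb C^d$ be entire. The set of $\boldsymbol z$ for which $U'=\Phi(U,\boldsymbol z)$, $U(\Delta)=0$, has a solution on all of $[0,\Delta]$ is open. On this set the solution is unique, continuous in $(t,\boldsymbol z)$, and holomorphic in $\boldsymbol z$.

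**Notation.** From now on, $t\in[0,\Delta]$ is the time since $t_0$, and an integral without limits is over $[0,\Delta]$. The excitation inherited from before the window is

$$\xi_j=\sum_i\alpha_{ij}\int_{(0,t_0]}e^{-\beta(t_0-s)}\,\mathrm dN_i(s)\ \ge0.$$

Define the operators

$$K\varphi(t)=\int_t^\Delta e^{-\beta(s-t)}\varphi(s)\,\mathrm ds,\qquad K^*\varphi(t)=\int_0^te^{-\beta(t-s)}\varphi(s)\,\mathrm ds.$$

For continuous functions they satisfy

$$(K\varphi)'=\beta K\varphi-\varphi,\qquad (K^*\varphi)'=\varphi-\beta K^*\varphi,\qquad \int\psi\,K\varphi=\int\varphi\,K^*\psi.\tag{3}$$

Finally, put $\tau=K1(0)>0$ and $w_i=\exp(-\sum_j\alpha_{ij}K1)$. Each $w_i$ is continuous, takes values in $(0,1]$, and has $w_i(\Delta)=1$.

## 3 IDENTIFIABILITY

We first give exact formulas for the witnesses at $q=-x\le0$. An example then shows where the difficulty lies, after which we state the identifiability theorem. Complete proofs are in Appendix B.

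### 3.1 PGFL and Negative-Axis Representation

**Theorem 1 (Adjoint Representation).** *Under Assumption 1, $L_b$ and $H_{a|b}$ continue analytically, in a unique way, along the whole negative axis. Fix $b$ and $x\ge0$. There are unique continuous functions $h,u\ge0$ on $[0,\Delta]$ with*

$$h=x\,w_b\,e^{-\alpha_{bb}u},\qquad u=Kh.\tag{4}$$

*Define*

$$Z=\exp\Big(-\tau\sum_j\xi_j-u(0)\,\xi_b\Big),\qquad n_j(t)=\mu_j+e^{-\beta t}\,\frac{\mathbb E[\xi_jZ]}{\mathbb EZ}.\tag{5}$$

*Let $\rho$ solve the linear equation*

$$\rho'=\beta\mu_b-(\beta+\alpha_{bb}h)\rho,\qquad\rho(0)=n_b(0),\tag{6}$$

*and put $R=K^*(h\rho)$. Then*

$$\rho>0,\qquad R\ge0,\qquad\rho+\alpha_{bb}R=n_b,\tag{7}$$

*and the witnesses are*

$$L_b(-x)=-\Delta\sum_j\mu_j-\mu_b\int h+\log\mathbb EZ,\tag{8}$$

$$H_{a|b}(-x)=\int w_a\,e^{-\alpha_{ab}u}\,\big(n_a-\alpha_{ba}R\big).\tag{9}$$

Equation (9) displays the two directions separately. The edge $a\to b$ damps the integrand by $e^{-\alpha_{ab}u}$, while the edge $b\to a$ subtracts $\alpha_{ba}R$ from the rate $n_a$.

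### 3.2 Motivating Example

Take the first window, so that $n_j=\mu_j$. Suppose that $b$ has a self-loop and that $a\to b$ is absent. Eliminating $R$ by (7) gives

$$H_{a|b}(-x)=\Big(\mu_a-\frac{\alpha_{ba}\mu_b}{\alpha_{bb}}\Big)\int w_a+\frac{\alpha_{ba}}{\alpha_{bb}}\int w_a\rho.$$

When $\mu_a\alpha_{bb}=\mu_b\alpha_{ba}$, the first term cancels and only the size of $\int\rho$ matters. Integrating (6) bounds $\int h\rho$ from above. Dividing (6) by $\rho$ before integrating bounds $\int1/\rho$ from above. Because $\min h$ and $\int h$ both have order $\log x$, these two bounds force $\int\rho$ to have order $1/\log x$. If $a\to b$ were present, the damping factor would make the witness decay at least as fast as a power of $x$.

### 3.3 Structural Identifiability

The following is Theorem 4 of Anonymous (2026).

**Theorem 2 (Global Causal-Structure Identifiability).** *Under Assumption 1, for every $k\ge1$ and $\Delta>0$, the following hold as $q\to-\infty$.*

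*(i) Self-loop. For every $b$,*

$$\alpha_{bb}=0\iff\lim\frac{L_b(q)}{|q|}<0,\qquad\alpha_{bb}>0\iff\lim\frac{L_b(q)}{|q|}=0.$$

*(ii) Target without a self-loop. If $a\ne b$ and $\alpha_{bb}=0$, then, with finite constants $C_+,C_->0$,*

$$H_{a|b}(q)\longrightarrow\begin{cases}C_+,&\alpha_{ab}=0,\ \alpha_{ba}=0,\\-\infty\text{ linearly in }|q|,&\alpha_{ab}=0,\ \alpha_{ba}>0,\\0,&\alpha_{ab}>0,\ \alpha_{ba}=0,\\-C_-,&\alpha_{ab}>0,\ \alpha_{ba}>0.\end{cases}$$

*(iii) Target with a self-loop. If $a\ne b$ and $\alpha_{bb}>0$, then*

$$\begin{cases}\lim\ \log|q|\,|H_{a|b}(q)|=0,&\alpha_{ab}>0,\\\liminf\ \log|q|\,|H_{a|b}(q)|>0,&\alpha_{ab}=0.\end{cases}$$

*Consequently, if two models $(\boldsymbol\mu,A,\beta)$ and $(\widetilde{\boldsymbol\mu},\widetilde A,\widetilde\beta)$ satisfying Assumption 1 have the same $\ell_k$ on $[0,1]^d$, then $\operatorname{supp}(A)=\operatorname{supp}(\widetilde A)$.*

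Table 1 lists the parts of the original argument that our proof removes.

Table 1: Comparison with Appendix B.5 of Anonymous (2026). Equation numbers in the middle column refer to that paper.

| Task | Original proof | This proof |
|---|---|---|
| Integrability of the history | Birth–immigration domination and an exponential moment | The integrands are bounded |
| Formula for $H_{a\mid b}$ | Coupled sensitivities and two four-term identities, (B.25) and (B.32) | The single integral (9) |
| Scale set by a self-loop | Lambert equilibrium, rescaled time and interior convergence, (B.27)–(B.29) | One integration and the sign of $u'$ at a maximum |
| Present edge into a looped target | A three-regime integral estimate, then bounds on the sensitivities | One power bound, since $R$ is bounded |
| Cancellation case | Variation of constants on shrinking intervals, using interior convergence, (B.33)–(B.35) | Two integrations of (6) and Cauchy–Schwarz |

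## 4 CONCLUSION

We have reproved that one window of counts identifies the graph of an exponential Hawkes process, together with every limit criterion in the original theorem. The adjoint representation reduces all edge configurations to one integral, and elementary inequalities give the rates that distinguish them. Like the original, the result concerns the population law and makes no finite-sample claim.

## A Related Work

**Identifiability from counts.** Kirchner (2016) relates Hawkes processes to integer-valued autoregressions, and Qiao et al. (2023) use this link to identify acyclic instantaneous effects. Xiang et al. (2024) study Poisson branching causal models through their generating functions.

**The original proof.** The closest work is Anonymous (2026), to which Theorem 2, the witnesses, and the plan of continuing them along the negative axis are due. We also keep three devices from that proof:

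- the observation that inherited excitation has an atom at zero and a gap above it;
- the endpoint Laplace estimate for a target without a self-loop;
- the isolation of the constant $C_0$ whose vanishing is the hard case.

Each is proved below, and no result of that paper is assumed. Our contribution is the representation (9), the estimates for a target with a self-loop, and the removal of the moment bounds.

**Transforms and adjoint equations.** Cluster fixed-point equations go back to Hawkes & Oakes (1974), and Karim et al. (2021) treat the multivariate case. Their ODE form for exponential kernels belongs to the theory of affine point processes (Errais et al., 2010). Computing a derivative through an adjoint equation is a standard method from optimal control (Pontryagin et al., 1962).

## B Proofs of the Main Theoretical Results

Throughout, $c$ and $C$ denote positive constants that may change at each occurrence. They may depend on the model and the window, but not on $x$ or $t$. We fix $b$ and abbreviate $\gamma=\alpha_{bb}$.

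### B.1 Proof of Theorem 1

*Proof.* **Step 1: the generating function.** For $\boldsymbol z\in[0,1]^d$, let $F_i(t)$ be the generating function of the family consisting of a type-$i$ event at time $t$ and its descendants in the window. Put $U_i=K(F_i-1)$. Given the history up to $t_0$, the events with no parent inside the window form independent Poisson processes of rates $\mu_j+\xi_je^{-\beta t}$. Applying the Poisson PGFL to the children of one event, and then to these events, gives

$$F_i=z_ie^{(AU)_i},\qquad G(\boldsymbol z)=\exp\Big(\sum_j\mu_j\int(F_j-1)\Big)\,\mathbb E\,e^{\xi\cdot U(0)}.\tag{B.1}$$

By (3),

$$U_i'=\beta U_i+1-z_ie^{(AU)_i},\qquad U(\Delta)=0.\tag{B.2}$$

**Step 2: continuation.** Let $\Omega$ be the set of $\boldsymbol z\in\mathbb C^d$ for which (B.2) has a solution on $[0,\Delta]$ with $\operatorname{Re}U_j(0)<0$ for every $j$. For any nonnegative random vector $\xi$, the function $y\mapsto\mathbb Ee^{\xi\cdot y}$ is holomorphic where all $\operatorname{Re}y_j<0$, with partial derivatives $\mathbb E[\xi_je^{\xi\cdot y}]$. By holomorphic dependence, $\Omega$ is open and (B.1) defines a holomorphic function on it. By uniqueness for (B.2), this function equals $G$ on $\Omega\cap[0,1]^d$, and we keep the name $G$.

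Equation (4) is equivalent to $u'=\beta u-xw_be^{-\gamma u}$ with $u(\Delta)=0$. Solve this backward from $\Delta$. While the solution exists, $h\ge0$ gives $u=Kh\ge0$, hence $h\le x$ and $u\le x\Delta$. The unique solution therefore exists on all of $[0,\Delta]$.

Substitution shows that at $\boldsymbol z=-x\boldsymbol e_b$,

$$U_j=-K1-\mathbf 1_{\{j=b\}}u,\qquad F_j=-\mathbf 1_{\{j=b\}}h,\qquad e^{\xi\cdot U(0)}=Z.\tag{B.3}$$

In particular $U_j(0)\le-\tau<0$. Thus $\Omega$ contains the half-line $\{-x\boldsymbol e_b:x\ge0\}$, including the origin, and $G>0$ on it. The functions $\log G$ and $\partial_{z_a}G/G$ therefore continue the witnesses along this half-line. The continuation is unique by the identity theorem. Inserting (B.3) into (B.1) gives (8).

**Step 3: the adjoint identity.** Equation (6) has a positive initial value and positive forcing, so $\rho>0$ and $R\ge0$. By (3), both $\rho+\gamma R$ and $n_b$ solve $y'=\beta(\mu_b-y)$ with $y(0)=n_b(0)$. They are therefore equal, which proves (7).

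Differentiate (B.1) in $z_a$ at $-x\boldsymbol e_b$. For $i\notin\{a,b\}$, the factor $z_i=0$ makes $\partial_{z_a}F_i$ vanish. Writing $f=\partial_{z_a}F_a$ and $g=\partial_{z_a}F_b$, and using $U_j(0)=\int e^{-\beta t}(F_j-1)\,\mathrm dt$, we obtain

$$f=w_ae^{-\alpha_{ab}u},\qquad g=-h\,K(\alpha_{ba}f+\gamma g),\qquad H_{a|b}(-x)=\int n_af+\int n_bg.$$

The last identity in (3) gives $\int\rho g=-\int R\,(\alpha_{ba}f+\gamma g)$. Hence

$$\int n_bg=\int(\rho+\gamma R)\,g=-\alpha_{ba}\int Rf,$$

which proves (9). ∎

### B.2 Proof of Theorem 2

We need one estimate for the history and one for a target with a self-loop.

**Lemma 1 (History).** *We have $\log\mathbb EZ=O(1)$ and, uniformly in $t$,*

$$n_j=n_j^\infty+O\big(e^{-cu(0)}\big),$$

*where the continuous functions $n_j^\infty\ge\mu_j$ do not depend on $x$, and $n_b^\infty=\mu_b$.*

*Proof.* Put $Z_0=e^{-\tau\sum_j\xi_j}$ and $Z_\infty=Z_0\mathbf 1_{\{\xi_b=0\}}$. Define $n_j^\infty$ by (5) with $Z_\infty$ in place of $Z$. Then $n_j^\infty\ge\mu_j$, and $n_b^\infty=\mu_b$ because $\xi_bZ_\infty=0$. With probability $e^{-t_0\sum_j\mu_j}$ no event precedes the window, so

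$$e^{-t_0\sum_j\mu_j}\le\mathbb EZ_\infty\le\mathbb EZ\le1.$$

Each earlier type-$i$ event contributes at least $\alpha_{ib}e^{-\beta t_0}$ to $\xi_b$, and contributes nothing if $\alpha_{ib}=0$. Thus either $\xi_b=0$ or $\xi_b\ge c$, and so $0\le Z-Z_\infty\le Z_0e^{-cu(0)}$. Since $Z_0\le1$ and $\xi_jZ_0\le1/\tau$, the numerator and denominator in (5) are bounded, and each changes by $O(e^{-cu(0)})$ when $Z$ is replaced by $Z_\infty$. The denominators are bounded below, so the same holds for the ratio. ∎

**Lemma 2 (Self-loop estimates).** *If $\gamma>0$, then for all large $x$,*

$$u(t)\ge c\log\big(1+cx(\Delta-t)\big),\tag{B.4}$$

$$\min h\ge c\log x,\qquad\int h\le C\log x,\tag{B.5}$$

$$\frac c{\log x}\le\int\rho\le\frac C{\log x}.\tag{B.6}$$

*Proof.* Put $M(t)=\int_t^\Delta h$, so that $e^{-\beta\Delta}M\le u\le M$. By (4),

$$-\big(e^{\gamma M}\big)'=\gamma xw_be^{\gamma(M-u)}\ge cx.$$

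Integrating over $[t,\Delta]$ gives $e^{\gamma M(t)}\ge1+cx(\Delta-t)$, and (B.4) follows.

Let $u_*=\max u$. Then $u_*\ge u(0)\ge c\log x$. As $u(\Delta)=0$, the maximum is attained at a point of $[0,\Delta)$, where $u'=\beta u-h\le0$. Therefore

$$\beta u_*\le xe^{-\gamma u_*}.$$

This gives $h\ge cxe^{-\gamma u_*}\ge cu_*\ge c\log x$ everywhere. It also gives $u_*\le C\log x$, so $\int h=M(0)\le e^{\beta\Delta}u_*\le C\log x$. This proves (B.5).

The function $n_b$ is nonincreasing, so (7) and Lemma 1 give $0<\rho\le n_b(0)=\rho(0)\le C$. Integrate (6), first as it stands and then after division by $\rho$:

$$\gamma\int h\rho\le\rho(0)+\beta\mu_b\Delta\le C,$$

$$\beta\mu_b\int\frac1\rho=\beta\Delta+\gamma\int h+\log\frac{\rho(\Delta)}{\rho(0)}\le C\log x.$$

The first line and $\min h\ge c\log x$ give the upper bound in (B.6). The second line and the Cauchy–Schwarz inequality $\Delta^2\le\int\rho\cdot\int1/\rho$ give the lower bound. ∎

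*Proof of Theorem 2.* Let $x=-q\to\infty$.

**Step 1: self-loops.** By (8) and Lemma 1, $L_b(-x)=-\mu_b\int h+O(1)$. If $\gamma=0$, then $h=xw_b$, so $L_b(-x)/x\to-\mu_b\int w_b<0$. If $\gamma>0$, then $L_b(-x)/x\to0$ by (B.5). This proves (i).

**Step 2: target without a self-loop.** Here $\rho=n_b$ and $u=xv$, where $v=Kw_b$ satisfies

$$v(t)\ge c(\Delta-t),\qquad v(\Delta)=0,\qquad v'(\Delta)=-1.$$

By Lemma 1, uniformly in $t$,

$$n_a\to n_a^\infty,\qquad R/x=K^*(w_bn_b)\to r:=\mu_bK^*w_b.$$

The function $r$ is continuous, and it is positive on $(0,\Delta]$.

Suppose $\alpha_{ab}=0$. By (9), $H_{a|b}(-x)\to\int w_an_a^\infty>0$ if $\alpha_{ba}=0$, and $H_{a|b}(-x)/x\to-\alpha_{ba}\int w_ar<0$ if $\alpha_{ba}>0$.

Suppose $\alpha_{ab}>0$. Substituting $t=\Delta-y/x$ in (9) gives

$$H_{a|b}(-x)=\int_0^{x\Delta}\Big[w_a\,e^{-\alpha_{ab}xv}\,\frac{n_a-\alpha_{ba}R}{x}\Big]_{t=\Delta-y/x}\,\mathrm dy.$$

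The integrand is at most $Ce^{-cy}$ in absolute value and tends pointwise to $-\alpha_{ba}r(\Delta)e^{-\alpha_{ab}y}$. By dominated convergence,

$$H_{a|b}(-x)\to-\frac{\alpha_{ba}}{\alpha_{ab}}\,r(\Delta).$$

This limit is zero if $\alpha_{ba}=0$ and negative otherwise, which completes (ii).

**Step 3: target with a self-loop.** Suppose $\alpha_{ab}>0$. By (7), $0\le R\le n_b/\gamma$, so the last factor in (9) is bounded. By (B.4), for a sufficiently small fixed $p\in(0,1)$,

$$|H_{a|b}(-x)|\le C\int e^{-\alpha_{ab}u}\le C\int\big(x(\Delta-t)\big)^{-p}\,\mathrm dt\le Cx^{-p}.$$

This proves the first case of (iii).

Suppose $\alpha_{ab}=0$. Lemma 1 and (B.4) give $n_j=n_j^\infty+O(x^{-c})$. Substituting $R=(n_b-\rho)/\gamma$ in (9) yields

$$H_{a|b}(-x)=C_0+\frac{\alpha_{ba}}\gamma\int w_a\rho+O(x^{-c}),\qquad C_0=\int w_a\Big(n_a^\infty-\frac{\alpha_{ba}\mu_b}\gamma\Big).$$

If $C_0\ne0$, the upper bound in (B.6) gives $H_{a|b}(-x)\to C_0$. If $C_0=0$, then $\alpha_{ba}>0$ because $n_a^\infty>0$. The lower bound in (B.6) then gives $H_{a|b}(-x)\ge c/\log x$ for large $x$. In both cases $\liminf\log x\,|H_{a|b}(-x)|>0$, which completes (iii).

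**Step 4: equality of supports.** Two models with the same $\ell_k$ have the same witnesses on $[0,1)$, and hence, by Theorem 1, on the negative axis. By (i), they have the same self-loops. For each $a\ne b$, the same one of (ii) and (iii) therefore applies to both models, and it decides from $H_{a|b}$ alone whether $a\to b$ is present. Thus $\operatorname{supp}(A)=\operatorname{supp}(\widetilde A)$, whether or not the baselines and decay rates agree. ∎
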